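\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Entrywise Theory of the Spectral Method for Random Geometry Graphs:\\ Exact Recovery at the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edges of a Random Geometry Graph are functions of independent latent points. They are therefore dependent, and the entrywise analysis that proves spectral clustering optimal for the Stochastic Block Model does not apply to them. This paper gives an entrywise theory for general latent spaces and connection rules. Under a deterministic mixing condition, the leading eigenvectors are linear statistics of the sample, up to an error that is small at every vertex. Consequently the spectral method recovers all labels down to the sharp threshold of the block model with the same edge probabilities. At logarithmic degree, under a stronger form of the condition, no algorithm does better. We obtain sharp thresholds for graphs built on any fixed number of subspaces, for the Gaussian mixture block model and for the spherical block model. We also prove uniform recovery of latent positions on the sphere.
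\end{abstract}

\section{Introduction}

\subsection{Motivation}

Subspace Clustering (SC) is the task of grouping data points that lie on a Union of Subspaces (UoS). The usual algorithms join similar points by edges and then read the labels from the leading eigenvectors of the graph. For random data the first step produces a Random Geometry Graph (RGG). \citet{LG} asked why the second step works on such graphs. They bounded the fraction of errors for two subspaces, and left entrywise analysis and exact recovery open.

For the Stochastic Block Model (SBM), whose edges are independent, the answer is known. Exact recovery has a sharp threshold \citep{ABH,MNS,AS}, and for two symmetric classes the signs of one eigenvector attain it \citep{AFWZ}. We study the same question for geometric graphs in general:
\begin{itemize}
\item When does the spectral method label every vertex of an RGG correctly, and is it optimal?
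\end{itemize}

We identify a deterministic property of the connection rule, called mixing, that can replace independence of the edges. Theorem~\ref{thm:main} gives an entrywise expansion of the eigenvectors under this property. It assumes no smoothness of the rule and no Euclidean structure, and it reaches logarithmic degree. Theorem~\ref{thm:two} deduces the exact recovery threshold and the error exponent of the algorithm of \citet{LG}. Theorem~\ref{thm:many} treats any fixed number of classes and gives a matching lower bound for all algorithms. Section~\ref{sec:app} verifies mixing in the standard high-dimensional models.

\subsection{Related Works and Challenges}

\subsubsection{Analysis of Random Graphs for UoS}

Much of the theory of SC proves that no edge joins two different subspaces \citep{SC}. Exact clustering has been derived from this property for a nearest-neighbor graph \citep{HB}, and for sparse subspace clustering with a merging step \citep{WWS}. \citet{LG} allow many false edges. For $N$ points on two subspaces of dimension $d$, they prove the error rate
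\begin{equation}\label{eq:LG}
O\Big(\frac{\log N}{\kappa^2d}+\frac{\log N}{\kappa^2N}\Big),\qquad \kappa=1-\mathrm{aff}^2,
\end{equation}
when $\kappa\gtrsim(\log N/d)^{1/4}$. Here $\mathrm{aff}$ is the normalized affinity of the subspaces. Corollary~\ref{cor:uos} shows that their algorithm makes no error at all whenever \eqref{eq:LG} tends to zero, and locates its threshold.

\subsubsection{Analysis of Spectral Method for Random Graphs}

The closest method is the leave-one-out analysis of \citet{AFWZ}. It uses the fact that a row of the adjacency matrix has independent entries given the rest of the graph. In an RGG, given the other latent points, the whole row is a function of a single point. Entrywise results with dependent entries exist for Gram matrices of sub-Gaussian features \citep{AFW} and for multi-kernel clustering \citep{LPZZ}.

For high-dimensional threshold graphs, \citet{LS} proved almost exact recovery in the Gaussian mixture block model. \citet{FZ} obtained exact recovery there by semidefinite programming, under conditions with unspecified constants. They also recovered latent positions in mean square. They list exact recovery by a spectral algorithm, and uniform recovery of the positions, as open problems. We solve the first, and the second for the spherical model. \citet{ASV} prove almost exact recovery for fixed inhomogeneous kernels. The sharp thresholds that we know of for geometric models, such as that of \citet{GNW}, assume that the positions are observed. Here only the graph is observed.

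We borrow several tools. Expanding eigenvectors in powers of the noise matrix follows \citet{EBW} and \citet{CTP}. Our operator norm bound uses decoupling and matrix concentration, as in \citet{LG}, \citet{KRM} and \citet{FZ}. Reading likelihoods from eigenvectors follows \citet{DGMS}. The lower bound combines the oracle argument of \citet{AS} with the sequential exposure of neighborhoods of \citet{LMSY}. The new step is Lemma~\ref{lem:key}, which controls all powers of a dependent noise matrix at once.

\section{Preliminaries and Problem Formulation}

Let $x_1,\dots,x_N$ be independent samples from a non-atomic standard probability space $(\cX,\mu)$. Let $k:\cX^2\to\{0,1\}$ be symmetric and measurable, with $k(x,x)=0$. The RGG has adjacency matrix $A_{ij}=k(x_i,x_j)$. The space and the rule may depend on $N$.

We split $A$ into a low-rank signal and a noise matrix $H=(h(x_i,x_j))_{i,j\le N}$, where $h$ is a bounded real symmetric kernel. The noise operator is
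\[
(Te)(x)=\int h(x,y)e(y)\dd\nu(y),\qquad \nu=N\mu .
\]
The signal is described by a map $f:\cX\to\R^r$. A \emph{symmetry} of $(h,f)$ consists of a measure-preserving bijection $g$ of $\cX$ and an orthogonal matrix $O$, with $h(gx,gy)=h(x,y)$ and $f(gx)=Of(x)$. A map $e:\cX\to\R^r$ is \emph{admissible} if $e(gx)=Oe(x)$ for every symmetry.

\begin{definition}\label{def:mix}
The pair $(h,f)$ is \emph{$\gamma$-mixing} if $\|T\|_{L^2\to L^2}\le\gamma$ and
\begin{equation}\label{eq:mix}
\mu\{x:|Te(x)|>\gamma\}\le N^{-20}\quad\text{for every admissible $e$ with }|e|\le1 .
\end{equation}
\end{definition}

If the symmetries act transitively, then $|Te|$ is constant for admissible $e$, and \eqref{eq:mix} follows from the norm bound. In other models we deduce both requirements from concentration of measure (Lemma~\ref{lem:crit}).

In a \emph{block RGG}, $\cX$ is divided into a fixed number $r$ of classes with fixed probabilities $\pi_a>0$. Let $p_{ab}$ be the probability of an edge between random points of classes $a$ and $b$. For $x,y$ in these classes we put $h(x,y)=k(x,y)-p_{ab}$. Then $A=A_*+H$, where $A_*$ is constant on blocks. We call the graph $\gamma$-mixing if $(h,f)$ is $\gamma$-mixing for each class indicator $f$. Thus, for most $x$, the expected sum of a test function over the neighbors of $x$ is within $\gamma$ of its value in the SBM.

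The graph is \emph{strongly mixing} if for every fixed $C$ there is $\gamma=o(1)$ such that $\mu\{|Te|>\gamma\}\le\exp(-C\log^2N)$ for all $e:\cX\to[-1,1]$.

An algorithm is \emph{exact} if it returns the true partition. Algorithm~\ref{alg:two} is the spectral step of the TIP-SC algorithm of \citet{LG}. Algorithm~\ref{alg:many} handles $r$ classes and uses only $r$ eigenpairs.

\begin{algorithm}[ht]
\caption{Spectral method for two classes}\label{alg:two}
\begin{algorithmic}[1]
\STATE Compute the eigenspace $\cW$ of the two largest eigenvalues of $A$.
\STATE Return the signs of a unit vector $w\in\cW$ orthogonal to the all-ones vector.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Spectral method for $r$ classes}\label{alg:many}
\begin{algorithmic}[1]
\STATE Compute the $r$ eigenpairs $(\hat U,\hat\Lambda)$ of $A$ that are largest in modulus.
\STATE Cluster the rows of $\hat U$ into $r$ groups by a constant-factor approximation to $k$-means. Let $\hat Z$ be the $N\times r$ indicator matrix.
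\STATE Put $\hat D=\hat U\hat\Lambda\hat U^\top\hat Z$. Let $\hat m_a$ be the mean row of $\hat D$ over group $a$.
\STATE Give vertex $i$ the label $a$ that maximizes $\sum_c(\hat D_{ic}\log\hat m_{ac}-\hat m_{ac})$.
\end{algorithmic}
\end{algorithm}

\paragraph{Notations.}
We write $\ell=\log N$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. The matrix $F$ has rows $f(x_i)$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. ``With high probability'' (w.h.p.) means with probability tending to one.

\section{Error Rate of the Spectral Method}

Our first theorem applies to every bounded symmetric kernel, and its constants do not depend on the rank $r$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$, and for each $\eta\in(0,1]$ a constant $C_\eta\ge1$, such that the following holds for $N\ge C_\eta$. Let $(h,f)$ be $\gamma$-mixing, with $|f|\le1$ and $|h|\le\epsilon$. Suppose that $\int h(x,y)^2\dd\nu(y)\le\sigma^2$ for $x$ outside a set of probability $N^{-10}$. Put
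\[
\Theta=\sigma\sqrt{\log N}+\epsilon\log N+C_\eta\gamma .
\]
Then, with probability at least $1-N^{-6}$,
\begin{equation}\label{eq:powers}
\|H\|\le\eta\Theta,\qquad \|HF\|_{2,\infty}\le C\Theta,\qquad \|H^jF\|_{2,\infty}\le(\eta\Theta)^j\quad\text{for all }j\ge2 .
\end{equation}
On this event, let $\Lambda$ be any symmetric matrix. Let $(\hat U,\hat\Lambda)$ be orthonormal eigenpairs of $F\Lambda F^\top+H$ whose eigenvalues have modulus at least $\Delta\ge2\eta\Theta$. Then there is a matrix $B$ with
\begin{equation}\label{eq:expansion}
\|\hat U-FB\|\le\frac{\eta\Theta}{\Delta},\qquad
\|\hat U-FB-HFB\hat\Lambda^{-1}\|_{2,\infty}\le2\Big(\frac{\eta\Theta}{\Delta}\Big)^2\|B\| .
\end{equation}
\end{theorem}

It matters that $\eta$ can be arbitrarily small. At the threshold of exact recovery $\Theta$ is comparable to $\Delta$, and the linear term in \eqref{eq:expansion} is large enough to change signs. The remainder is still negligible there. Given $x_i$, row $i$ of $HF$ is a sum of independent terms, so sharp constants can be computed.

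Now consider two classes with $\pi_1=\pi_2=1/2$ and $p_{11}=p_{22}=p>q=p_{12}$, where $p$ is bounded away from one.\footnote{Theorem~\ref{thm:two} also holds when exactly $N/2$ points are drawn from each class, as in \citet{LG}. Conditioning on the class sizes multiplies the failure probabilities in Theorem~\ref{thm:main} and Lemma~\ref{lem:reg} by $O(\sqrt N)$. The rest of the proof needs the points only to be independent.} Put
\[
\Delta=\frac{N(p-q)}2,\qquad I=-N\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)\asymp\frac{\Delta^2}{Np}.
\]

\begin{theorem}\label{thm:two}
Run Algorithm~\ref{alg:two} on such a graph, and assume that the graph is $\gamma$-mixing.
\begin{enumerate}[(a)]
\item If $\gamma=o(\Delta)$ and $\liminf I/\log N>1$, the algorithm is exact w.h.p.
\item If $\gamma=o(\Delta)$, $q\gtrsim p$ and $I/\log N\to\alpha\in(0,1)$, its error rate is $N^{-\alpha+o(1)}$ w.h.p.
\item There is an absolute constant $c>0$ such that, if $\gamma+\sqrt{Np\log N}\le c\Delta$, it is exact with probability at least $1-1/N$.
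\end{enumerate}
\end{theorem}

This is the threshold of the SBM with the same $p$ and $q$. A bound on $\|T\|$ alone would not suffice. Indeed, flipping the class labels on an independent event of probability $N^{-1/2}$ leaves the graph unchanged and changes $T$ by only $o(\Delta)$.

For $r$ classes we work at logarithmic degree. Assume $p_{ab}=(Q_{ab}+o(1))\log N/N$, where $Q$ is a fixed invertible matrix with positive entries. The Chernoff--Hellinger divergence of \citet{AS} is
\[
D_+=\min_{a\ne b}\ \max_{t\in[0,1]}\ \sum_c\pi_c\big(tQ_{ac}+(1-t)Q_{bc}-Q_{ac}^tQ_{bc}^{1-t}\big).
\]

\begin{theorem}\label{thm:many}
\begin{enumerate}[(a)]
\item If the graph is $o(\log N)$-mixing and $D_+>1$, then Algorithm~\ref{alg:many} is exact w.h.p.
\item If the graph is strongly mixing and $D_+<1$, then every algorithm that observes only $A$ is exact with probability $o(1)$, even if it knows the model.
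\end{enumerate}
\end{theorem}

The proofs are in Section~\ref{sec:proof}.

\section{Applications}\label{sec:app}

\paragraph{Union of Subspaces.}
Let $S_1,\dots,S_r$ be subspaces of dimension $d$ with orthonormal bases $U_a$, and put $\kappa_{ab}=1-\|U_a^\top U_b\|_F^2/d$. A point of class $a$ is uniform on the unit sphere of $S_a$. Two points are joined when $|\langle x,y\rangle|\ge\tau$.

\begin{corollary}\label{cor:uos}
\begin{enumerate}[(a)]
\item Take two equally likely subspaces, and $\tau=t/\sqrt d$ with $t>0$ fixed. Assume that $\kappa=\kappa_{12}$ satisfies $\kappa d\gg\log N$, and put
\[
c(t)=\frac{16\,\bar\Phi(t)(1-2\bar\Phi(t))}{t^2\varphi(t)^2}.
\]
If $\liminf N\kappa^2/\log N>c(t)$, then Algorithm~\ref{alg:two} is exact w.h.p. If $N\kappa^2/\log N\to\alpha c(t)$ with $0<\alpha<1$, its error rate is $N^{-\alpha+o(1)}$ w.h.p.
\item Take any fixed $r$. Choose $\tau$ so that $p_{aa}\sim Q_0\log N/N$, with $Q_0>0$ fixed. Assume $\kappa_{ab}\log N\to c_{ab}$, with $0<c_{ab}<\infty$ for $a\ne b$, and put $Q_{ab}=Q_0e^{-c_{ab}}$. If $D_+>1$ and $d\gg\log^3N$, then Algorithm~\ref{alg:many} is exact w.h.p. If $D_+<1$ and $d\gg\log^6N$, then every algorithm that observes only $A$ fails w.h.p.
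\end{enumerate}
\end{corollary}

At its threshold, part (a) covers all $N\ll d^2/\log N$. It therefore includes both undersampled and heavily oversampled subspaces.

\paragraph{Gaussian mixture block model.}
A point has a uniform label $\xi=\pm1$ and a position $z\sim\cN(m\xi e_1,I_d)$. Two points are joined when $\langle z,z'\rangle\ge t\sqrt{d+m^2}$. This is the model of \citet{LS}, rescaled. Put $\beta=tm^2/\sqrt{d+m^2}$.

\begin{corollary}\label{cor:gm}
Let $t\ge1$ and $\beta\le\beta_0$, with $\beta_0$ fixed.
\begin{enumerate}[(a)]
\item There is $C=C(\beta_0)$ such that, if $m^2\ge C\log N$ and $N\beta^2\bar\Phi(t)\ge C\log N$, then Algorithm~\ref{alg:two} is exact with probability at least $1-1/N$.
\item Let $p\sim Q_{11}\log N/N$ and $q\sim Q_{12}\log N/N$, with $Q_{11}>Q_{12}>0$. If $\sqrt{Q_{11}}-\sqrt{Q_{12}}>\sqrt2$ and $m^2\gg\log N$, then Algorithm~\ref{alg:two} is exact w.h.p. If $\sqrt{Q_{11}}-\sqrt{Q_{12}}<\sqrt2$ and $m\gg\log^2N$, then every algorithm that observes only $A$ fails w.h.p.
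\end{enumerate}
\end{corollary}

Up to constants, the hypotheses of (a) are those under which \citet{FZ} analyze their semidefinite program. The two conditions on $m$ in (b) amount to $d\gg\log^3N$ and $d\gg\log^9N$.

\paragraph{Graphs on the sphere.}
Now let the positions $z_i$ be uniform on the unit sphere of $\R^d$. In the spherical block model, which follows \citet{GMPS}, labels are independent of positions. Points of classes $a$ and $b$ are joined when $\langle z,z'\rangle\ge\tau_{ab}$.

\begin{corollary}\label{cor:sph}
\begin{enumerate}[(a)]
\item For the spherical block model at logarithmic degree, Theorem~\ref{thm:many}(a) applies when $d\gg\log N$, and Theorem~\ref{thm:many}(b) applies when $d\gg\log^6N$.
\item There are absolute constants $c,C>0$ with the following property. Consider one class with edge probability $p\le c$, and assume
\[
\varepsilon:=\sqrt{\frac{d\log N}{Np\log(1/p)}}+\sqrt{\frac{\log(1/p)}d}\le c .
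\]
Let $\hat U$ hold the top $d$ eigenvectors of $A-\ex A$, with rows $\hat U_i$. With probability at least $1-1/N$, some orthogonal matrix $O$ satisfies $\max_i|\sqrt{N/d}\,\hat U_i-z_i^\top O|\le C\varepsilon$.
\end{enumerate}
\end{corollary}

Part (b) gives at every vertex the bound that \citet{FZ} prove on average.

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In Lemmas~\ref{lem:reg}--\ref{lem:key} we let $N\to\infty$. The kernel $h$ is a complex multiple of a real symmetric kernel, $|f|\le1$, and $(h,f)$ is $\gamma$-mixing. For a fixed $K$ we assume
\begin{equation}\label{eq:scale}
|h|\le K/\ell,\qquad \sup_x\int|h(x,y)|^2\dd\nu(y)\le K/\ell,\qquad \gamma\to0 .
\end{equation}
All estimates are uniform in $r$ and in the sample size $n\le N$.

For a sample $X=(x_1,\dots,x_n)$, define $H_X$ and $F_X$ as before, and put $h_X(y)=(h(x_j,y))_{j\le n}$. Write $X+y$ for the sample with $y$ appended. Let $G_X=(I-H_X)^{-1}$ if $\|H_X\|\le1/2$, and $G_X=0$ otherwise. We compare the row vectors
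\[
w_X(x)=h_X(x)^\top G_XF_X\qquad\text{and}\qquad w^1_X(x)=h_X(x)^\top F_X .
\]
Both have norm at most $N$. Below, $x$ and $y$ are independent samples from $\mu$, independent of $X$. The proof has three parts:
\begin{itemize}
\item Find the effect on $w_X$ of adding one point (Lemmas~\ref{lem:reg} and~\ref{lem:add}).
\item Turn bounds on such effects into concentration (Lemma~\ref{lem:conc}).
\item Show that the tail of $w_X$ is bounded by a small multiple of itself (Lemma~\ref{lem:key}).
\end{itemize}

Call $y$ \emph{light} for $X$ if $|h_X(y)|^2\le C_1/\ell$.

\begin{lemma}\label{lem:reg}
There are a constant $C_1$ and a sequence $\delta\to0$ such that, with probability at least $1-N^{-20}$, the sample $X$ is \emph{regular} in the following sense:
\begin{enumerate}[(i)]
\item the points that are not light have probability at most $N^{-30}$;
\item $\int|a^\top h_X(y)|^2\dd\nu(y)\le\delta^2|a|^2$ for all $a\in\mathbb C^n$;
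\item $\|H_X\|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $h$ real. For fixed $y$, the quantity $|h_X(y)|^2$ is a sum of independent terms in $[0,K^2/\ell^2]$ with total mean at most $K/\ell$. By Chernoff's bound it exceeds $C_1/\ell$ with probability at most $N^{-60}$, for large $C_1$. By Markov's inequality, (i) fails with probability at most $N^{-30}$.

For (ii), apply Lemma~\ref{lem:chernoff} to the vectors $h(x_j,\cdot)\in L^2(\nu)$. Their squared norms are at most $K/\ell$. Their second moments sum to $(n/N)T^2$, which has norm $o(1)$. For any fixed level $u>0$, the bound of that lemma is eventually below $N^{-30}$. The same therefore holds for some $u=o(1)$, which gives (ii).

For (iii), fix $J\subset[n]$. Condition on the subsample $X_J$, assumed to satisfy (i) and (ii). The columns $h_{X_J}(x_j)$, $j\notin J$, are independent, and all these $x_j$ are light except with probability $N^{-29}$. Lemma~\ref{lem:chernoff}, applied to the truncated columns, shows that the block $H_{J,J^c}$ has norm at most some $\delta'=o(1)$, except with total probability $N^{-28}$. Its norm is always at most $N$.

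The off-diagonal part $H'$ of $H_X$ is four times the average over all $J$ of these blocks, padded with zeros. Hence $\ex(\|H'\|-4\delta')_+\le4N^{-27}$. Markov's inequality gives (iii), since the diagonal is $O(1/\ell)$.
\end{proof}

By Lemma~\ref{lem:bennett}, there is a constant $M=M(K)$ such that
\begin{equation}\label{eq:M}
\pr\big\{|w^1_X(x)-\ex[w^1_X(x)\mid x]|>M-1\big\}\le N^{-20}.
\end{equation}
Put $\bar w_X=w_X\min(1,M/|w_X|)$ and $v_X=f+\bar w_X$, and define
\[
\theta=N^{-4}+\max_{n<N}\big\|(|w_X(x)|-M)_+\big\|_{L^2}.
\]
Call a random variable \emph{small} if it is the sum of a term that is surely $o(1)$ and a term whose $L^2$ norm is $o(\theta)$. A term of size $O(N)$, supported on an event of probability $O(N^{-20})$, has $L^2$ norm $o(\theta)$. For a function $E_X(x,y)$ put
\[
\tn{E}^2=\ex\iint|E_X(x,y)|^2\dd\mu(x)\dd\nu(y).
\]

\begin{lemma}\label{lem:add}
For $n<N$ there are functions $g_X(y)=1+O(1/\ell)$ and kernels $P_X(x,y)=O(1/\ell)$ with the following properties.
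\begin{enumerate}[(i)]
\item Surely, every row and column of $P_X-h$ has squared $L^2(\nu)$ norm $o(1/\ell)$, and $P_X$ has operator norm $o(1)$ on $L^2(\nu)$.
\item Except with probability $2N^{-20}$, the last row of $G_{X+y}F_{X+y}$ is $g_X(y)(f(y)+w_X(y))$.
\item $w_{X+y}(x)-w_X(x)=P_X(x,y)v_X(y)+E_X(x,y)$, with $\tn{E}=o(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_X(x,y)=h_X(x)^\top G_Xh_X(y)$ if $X$ is regular and $x,y$ are light, and $R_X(x,y)=0$ otherwise. Then $|R_X|\le2C_1/\ell$. By Lemma~\ref{lem:reg}(ii), its rows and columns have squared norm at most $4C_1\delta^2/\ell$, and its operator norm is at most $2\delta^2$. Put
\[
g_X(y)=\frac1{1-h(y,y)-R_X(y,y)},\qquad P_X(x,y)=\big(h(x,y)+R_X(x,y)\big)g_X(y).
\]
These satisfy (i).

Suppose $X$ is regular and $y$ is light. Then $\|H_{X+y}\|\le1/2$. Let $b$ be the last row of $G_{X+y}F_{X+y}$. Block elimination shows that the other rows form $G_X(F_X+h_X(y)b)$, and that $b=g_X(y)(f(y)+w_X(y))$. This proves (ii). If $x$ is also light, it gives
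\[
w_{X+y}(x)-w_X(x)=P_X(x,y)\big(f(y)+w_X(y)\big).
\]
The event where this identity fails contributes $O(N^{-17})$ to $\tn{E}^2$. Replacing $w_X(y)$ by $\bar w_X(y)$ contributes $O(\theta^2/\ell)$, because the columns of $P_X$ have squared norm $O(1/\ell)$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $Z_X(x)$ be bounded, Hilbert space valued, and symmetric in the sample. Suppose that, for samples of size $n-1$,
\[
Z_{X+y}(x)-Z_X(x)=D_X(x,y)+E_X(x,y).
\]
Assume $\tn{E}=o(\theta)$, and that surely $|D|=O(1/\ell)$ and $\int|D|^2\dd\nu(y)=o(1/\ell)$. Then $Z_X(x)-\ex[Z_X(x)\mid x]$ is small for samples of size $n$.
\end{lemma}

\begin{proof}
Let $\ex_j$ be conditional expectation given $x,x_1,\dots,x_j$. Let $D_j$ and $E_j$ be the two terms for the addition of $x_j$ to the other $n-1$ points. Then
\[
Z_X(x)-\ex[Z_X(x)\mid x]=\sum_j(\ex_j-\ex_{j-1})D_j+\sum_j(\ex_j-\ex_{j-1})E_j .
\]
The first martingale has increments $O(1/\ell)$. By Jensen's inequality, its conditional variances sum to $o(1/\ell)$. By Lemma~\ref{lem:bennett} it is $o(1)$ except with probability $N^{-20}$, and it is always $O(N)$. The second martingale has $L^2$ norm at most $\tn{E}$, by orthogonality.
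\end{proof}

\begin{lemma}\label{lem:key}
For the full sample and large $N$, every row $\rho_i$ of $G_XF-F-HF$ satisfies $\|(|\rho_i|-1/2)_+\|_{L^2}\le N^{-4}$.
\end{lemma}

\begin{proof}
In Steps 1--3 the sample has size $1\le n<N$. For $n=0$ we have $w_X=w^1_X=0$.

\emph{Step 1: the conditional means are small.} Let $X'$ have size $n-1$, and let $e(y)$ be the expectation over $X'$ of the last row of $G_{X'+y}F_{X'+y}$. By exchangeability,
\[
\ex[w_X(x)\mid x]=\frac nN\,Te(x).
\]
The real and imaginary parts of $e$ are admissible, since a symmetry preserves both the law of $X'$ and the noise matrix. The same is true of the radial truncation $\bar e$ of $e$ at level $2(M+1)$. Lemma~\ref{lem:add}(ii) gives $\|e-\bar e\|_{L^2}=O(\theta)$, so $\|T(e-\bar e)\|_{L^2}=O(\gamma\theta)$. By \eqref{eq:mix}, $T\bar e$ is small. Thus $\ex[w_X(x)\mid x]$ is small. So is $\ex[w^1_X(x)\mid x]=(n/N)Tf(x)$.

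\emph{Step 2: the average of $w_X$ around $x$ is small.} Define
\[
\mathsf y_X(x)=\sqrt\ell\,h(x,\cdot)w_X(\cdot)\in L^2(\nu;\mathbb C^r),\qquad Y_X(x)=\|\mathsf y_X(x)\| .
\]
We claim that $Y_X(x)$ is small, and we begin with its conditional mean.

Put $s(x)=\ex[|w_X(x)|^2\mid x]^{1/2}$. By the Efron--Stein inequality and Lemma~\ref{lem:add}(iii), the conditional standard deviation of $w_X(x)$ is at most $O(\ell^{-1/2})$ plus a function of $L^2$ norm $\tn{E}$. With Step 1, this shows that $s$ is small. Now
\[
\ex[Y_X(x)\mid x]\le\Big(\ell\int|h(x,u)|^2s(u)^2\dd\nu(u)\Big)^{1/2}.
\]
The right side is sublinear in $s$. By \eqref{eq:scale}, it defines a map of norm at most $\sqrt K$ on both $L^\infty$ and $L^2(\mu)$. Hence $\ex[Y_X(x)\mid x]$ is small.

Adding a point $y$ changes $\mathsf y_X(x)$ by $\mathsf d+\mathsf e$, where
\[
\mathsf d=\sqrt\ell\,h(x,\cdot)P_X(\cdot,y)v_X(y),\qquad \mathsf e=\sqrt\ell\,h(x,\cdot)E_X(\cdot,y).
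\]
Integrating first in $x$ gives $\tn{\mathsf e}\le\sqrt K\tn{E}=o(\theta)$. The column and row bounds for $P_X$ give
\[
\|\mathsf d\|=O(1/\ell),\qquad \int\|\mathsf d\|^2\dd\nu(y)=O(1/\ell).
\]
In any one direction the variance is smaller. If $\|\mathsf a\|\le1$ and $\mathsf a$ does not depend on $y$, then
\[
\int|\langle\mathsf a,\mathsf d\rangle|^2\dd\nu(y)\le\ell(M+1)^2\|P_X\|^2\sup|h|^2=o(1/\ell).
\]
The function $\Psi(\mathsf y)=(\|\mathsf y\|^2+1/\ell)^{1/2}$ is $1$-Lipschitz, and its Hessian has norm at most $\sqrt\ell$. So $D=\Psi(\mathsf y+\mathsf d)-\Psi(\mathsf y)$ satisfies $|D|=O(1/\ell)$ and
\[
\int|D|^2\dd\nu\le2\int|\langle\nabla\Psi(\mathsf y),\mathsf d\rangle|^2\dd\nu+\ell\int\|\mathsf d\|^4\dd\nu=o(1/\ell).
\]
Lemma~\ref{lem:conc} therefore applies to $\Psi(\mathsf y_X(x))$. Since $Y\le\Psi(\mathsf y)\le Y+\ell^{-1/2}$, the claim follows.

\emph{Step 3: $w_X-w_X^1$ is small.} Adding $y$ changes $w_X(x)-w^1_X(x)$ by
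\[
h(x,y)\bar w_X(y)+(P_X-h)(x,y)v_X(y)+E_X(x,y).
\]
By Step 2 there is $\delta_1=o(1)$ with $\|(Y-\delta_1)_+\|_{L^2}=o(\theta)$. Multiply the first term by $\min(1,\delta_1/Y_X(x))$. The part removed has $\tn{\cdot}$ norm at most $\ell^{-1/2}\|(Y-\delta_1)_+\|_{L^2}$, and we add it to $E$. What remains of the first two terms is $O(1/\ell)$, with squared $L^2(\nu)$ norm $o(1/\ell)$. Lemma~\ref{lem:conc} and Step 1 show that $w_X(x)-w^1_X(x)$ is small.

\emph{Step 4: closing the estimate.} Steps 1 and 3 and \eqref{eq:M} give $\|(|w_X(x)|-M)_+\|_{L^2}=o(\theta)$ for all $n<N$. Thus $\theta=N^{-4}+o(\theta)$, and so $\theta\le2N^{-4}$.

Let $X$ be the sample without $x_i$. By Lemma~\ref{lem:add}(ii), except with probability $2N^{-20}$,
\[
\rho_i=\big[(w_X-w^1_X)+(g_X-1)(f+w_X)\big](x_i)-h(x_i,x_i)f(x_i).
\]
Hence $\rho_i$ is small, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
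Set $h$ to zero whenever one of its arguments violates the bound $\sigma^2$. The set of such points is invariant under symmetries, so $\gamma$-mixing is preserved. The matrix $H$ changes with probability at most $N^{-9}$. Rescale so that $\Theta=1$.

For $|\zeta|=1/\eta$, the kernel $\zeta h$ satisfies the first two bounds in \eqref{eq:scale} with $K=\eta^{-2}$. Lemmas~\ref{lem:reg} and~\ref{lem:key} hold along every sequence with $N\to\infty$ and $\gamma\to0$. Hence there is $C_\eta$ such that, whenever $N\ge C_\eta$ and $\gamma\le1/C_\eta$, we have $\pr\{\|H\|>\eta/2\}\le N^{-20}$ and Lemma~\ref{lem:key} holds for all these kernels.

Let $J_i$ be the average of $|\rho_i(\zeta)|$ over the circle $|\zeta|=1/\eta$. By convexity $\|(J_i-1/2)_+\|_{L^2}\le N^{-4}$. So $\max_iJ_i\le1$ except with probability $4N^{-7}$. When $\|H\|\le\eta/2$, we have $\rho_i(\zeta)=\sum_{j\ge2}\zeta^j(H^jF)_i$, and Cauchy's estimate gives $|(H^jF)_i|\le\eta^jJ_i$. The bound on $HF$ follows from \eqref{eq:M} with $K=1$, and \eqref{eq:mix} with $e=f$. This proves \eqref{eq:powers}.

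Finally, put $B=\Lambda F^\top\hat U\hat\Lambda^{-1}$. The eigenvalue equation reads $\hat U=FB+H\hat U\hat\Lambda^{-1}$. Iterating it gives $\hat U=\sum_{j\ge0}H^jFB\hat\Lambda^{-j}$. These two identities and \eqref{eq:powers} give \eqref{eq:expansion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

Consider a block RGG with $p=\max p_{ab}$. Let $\cV$ be the space of vectors that are constant on classes. Let $\cW$ be the eigenspace of the $r$ eigenvalues of $A$ that are largest in modulus.

\begin{lemma}\label{lem:block}
Assume $\gamma=o(\Delta)$ and $\sqrt{Np\ell}=O(\Delta)$. Assume that the eigenvalues of $A_*$ on $\cV$ have modulus $\gtrsim\Delta$ whenever the class sizes are $(\pi_a+o(1))N$. With probability $1-O(N^{-6})$, the following hold.
\begin{enumerate}[(i)]
\item $\|H\|=o(\Delta)$, and $\sqrt N\|Hz\|_\infty\lesssim\sqrt{Np\ell}+o(\Delta)$ for unit vectors $z\in\cV$.
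\item If $w\in\cW$ and $z\in\cV$ have norm $O(1)$ and $|w-A_*z/\Delta|=o(1)$, then $\|w-Az/\Delta\|_\infty=o(N^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Delta\lesssim\|A_*\|\le Np$, we have $\ell\lesssim\sqrt{Np\ell}$. Since $h^2\le k+p^2$, condition \eqref{eq:mix} for the class indicators gives $\sigma^2=O(Np)$. Apply Theorem~\ref{thm:main} to each indicator with $\epsilon=1$, letting $\eta\to0$ so slowly that $C_\eta\gamma=o(\Delta)$. This gives (i). It also gives $\sqrt N\|(H/\Delta)^jz\|_\infty\le(o(1))^j|z|$ for all $z\in\cV$ and $j\ge2$.

By Weyl's inequality, the eigenvalues of $A$ on $\cW$ have modulus $\gtrsim\Delta$. Define $w_j\in\cW$ by $w_0=w$ and $Aw_{j+1}=\Delta w_j$, and put
\[
z_j=A_*w_{j+1}/\Delta=w_j-Hw_{j+1}/\Delta\in\cV .
\]
Then $|w_j|+|z_j|\le C^{j+1}$ and $w=\sum_j(H/\Delta)^jz_j$. The terms with $j\ge2$ sum to $o(N^{-1/2})$ in every entry.

In Euclidean norm, $z_0=w+o(1)=A_*z/\Delta+o(1)$. Hence $|A_*(w_1-z)|=o(\Delta)$, so the projection of $w_1$ on $\cV$ is $z+o(1)$. As $z_1=w_1+o(1)$ lies in $\cV$, we get $z_1=z+o(1)$. Now use (i) and the bound $\|\cdot\|_\infty\lesssim N^{-1/2}|\cdot|$ on $\cV$.
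\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\xi_i=\pm1$ be the labels, and put $u=\mathbf 1/\sqrt N$ and $v=\xi/\sqrt N$. Then $A_*=\frac12N(p+q)uu^\top+\Delta vv^\top$. Assume $\gamma=o(\Delta)$ and $I\gtrsim\ell$, so that Lemma~\ref{lem:block} applies.

The two leading eigenvalues are positive, and $\cW$ is within $o(1)$ of $\cV$ by the Davis--Kahan theorem. Thus $w=v+o(1)$, after a choice of sign. Also $|A_*v-\Delta v|\le p|\sum_i\xi_i|=o(\Delta)$ w.h.p. Lemma~\ref{lem:block}(ii) with $z=v$ gives
\begin{equation}\label{eq:vote}
\max_i|\sqrt N\xi_iw_i-V_i|=o(1),\qquad V_i=1+\frac1\Delta\sum_j\xi_i\xi_jh(x_i,x_j).
\end{equation}

Suppose first that $\sqrt{Np\ell}=o(\Delta)$. Then $V_i=1+o(1)$ for all $i$, by Lemma~\ref{lem:block}(i). In this case we need only $|\sum_i\xi_i|\le3\sqrt{N\ell}$, so the failure probability is eventually below $1/N$. This holds along every sequence with $\gamma+\sqrt{Np\ell}=o(\Delta)$, which proves (c). It also proves (a) when $I/\ell\to\infty$.

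\emph{Large deviations of $V_i$.} Passing to subsequences, we may assume $I/\ell\to\alpha\in(0,\infty)$. We may also assume that either $q/p\to1$, or $p\sim a\ell/N$ and $Nq/\ell\to b$ with $a>b\ge0$.

By \eqref{eq:mix}, for $x_i$ outside a set of probability $2N^{-20}$, its edge probabilities into the two classes are $p+o(p-q)$ and $q+o(p-q)$. Given such an $x_i$, the terms $j\ne i$ in \eqref{eq:vote} are independent, with values $1-p,\,-p,\,q-1,\,q$. Therefore, uniformly in $x_i$,
\[
\frac1\ell\log\ex[e^{s\ell V_i}\mid x_i]\longrightarrow
\begin{cases}
s+s^2/(4\alpha)&\text{if }q/p\to1,\\[2pt]
\frac a2(e^{2s/(a-b)}-1)+\frac b2(e^{-2s/(a-b)}-1)&\text{otherwise.}
\end{cases}
\]
In the first case we used $\ell/\Delta\to0$ and $I\sim N(p-q)^2/(8p(1-p))$. In the second, $\alpha=(\sqrt a-\sqrt b)^2/2$. In both cases the Legendre transform $\mathcal I$ of the limit has $\mathcal I(0)=\alpha$. It is lower semicontinuous, and it is continuous near $0$ when $q\gtrsim p$.

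Chernoff's bound gives $\pr\{V_i\le\delta\}\le N^{-\mathcal I(\delta)+o(1)}+2N^{-20}$ for small $\delta\ge0$. Together with \eqref{eq:vote} and Markov's inequality, this proves (a) and the upper bound in (b).

\emph{Lower bound in (b).} Fix a small $\delta>0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ below $-2\delta$ and to $0$ above $-\delta$. Put $Z=\sum_i\chi(V_i)$. By \eqref{eq:vote}, there are w.h.p.\ at least $Z$ errors. The G\"artner--Ellis theorem gives $\ex Z\ge N^{1-\mathcal I(-2\delta)-o(1)}$.

Define $Z'$ and $V_i'$ in the same way from the first $N-1$ points. Put $J=\{i<N:V_i'\le0\}$ and $t_i=\xi_i\xi_Nh(x_i,x_N)/\Delta=O(1/\ell)$. Then
\[
Z-Z'=\chi(V_N)+\sum_{i\in J}\chi'(V'_i)t_i+O\Big(\sum_{i\in J}t_i^2\Big).
\]
Apply Lemma~\ref{lem:reg} to $h/\Delta$, truncated as in the proof of Theorem~\ref{thm:main}. Outside an event of probability $O(N^{-9})$, the truncation changes no entry, the first $N-1$ points are regular, and $x_N$ is light. Integrate over $x_N$ against $\nu$. The square of the first sum contributes $O(|J|)$, by Lemma~\ref{lem:reg}(ii). The square of the second is at most $\sum_{i\in J}t_i^2$ for light $x_N$, so it also contributes $O(|J|)$. By the Efron--Stein inequality,
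\[
\operatorname{Var}Z\le N\,\ex(Z-Z')^2\lesssim1+\ex Z+\ex|J|\le N^{1-\alpha+o(1)}.
\]
For small $\delta$ this is $o((\ex Z)^2)$, so $Z\ge\ex Z/2$ w.h.p. Let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

\begin{proof}[Proof of part (a)]
Apply Lemma~\ref{lem:block} with $\Delta=\ell$, and let $Z$ be the true indicator matrix. By the Davis--Kahan theorem, $\hat U$ is within $o(1)$ in Frobenius norm of a matrix whose rows are constant on classes and at mutual distance $\gtrsim N^{-1/2}$ between classes. Approximate $k$-means therefore misplaces $o(N)$ vertices \citep[Lemma~5.3]{LR}. After relabeling, $\|\hat Z-Z\|=o(\sqrt N)$.

We also have $\|\hat U\hat\Lambda\hat U^\top-A_*\|=o(\ell)$ and $\|A_*\|=O(\ell)$. So Lemma~\ref{lem:block}(ii) applies to the columns of $\hat D/(\ell\sqrt N)$ and $Z/\sqrt N$. It gives
\[
\max_{i,c}|\hat D_{ic}-(AZ)_{ic}|=o(\ell).
\]
By Lemma~\ref{lem:block}(i), these entries are $O(\ell)$ and $\hat m_{ac}=(\pi_cQ_{ac}+o(1))\ell$. The score of label $b$ minus that of label $a$ at vertex $i$ is thus, up to a uniform $o(\ell)$,
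\[
L_i=\sum_c\Big[(AZ)_{ic}\log\frac{Q_{bc}}{Q_{ac}}-\pi_c(Q_{bc}-Q_{ac})\ell\Big].
\]
Let $x_i$ have class $a$ and lie outside the exceptional sets in \eqref{eq:mix} for the indicators. The counts $(AZ)_{ic}$ are then multinomial with means $(\pi_cQ_{ac}+o(1))\ell$. For the maximizing $t$ in the definition of $D_+$, this gives $\ex[e^{(1-t)L_i}\mid x_i]\le N^{-D_++o(1)}$. Markov's inequality and a union bound over $i$ and $b$ finish the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $a,b,t$ attain $D_+$. Since the rows of $Q$ differ, $t\in(0,1)$. With $\omega_c=\pi_cQ_{ac}^tQ_{bc}^{1-t}$, stationarity in $t$ gives
\begin{equation}\label{eq:stat}
\sum_c\omega_c\log(Q_{ac}/Q_{bc})=\sum_c\pi_c(Q_{ac}-Q_{bc}).
\end{equation}
Put $n=N-\lceil N/\ell^2\rceil$. Condition on the labels of $x_1,\dots,x_n$. The class sizes are $(\pi_c+o(1))N$ w.h.p. For $\cN\subset[n]$, let $L_a(\cN)$ be the probability, given $x_1,\dots,x_n$, that a new point of class $a$ has neighborhood $\cN$ in $[n]$. Let $L_a^0(\cN)=\prod_{j\le n}q_j$ be the corresponding probability in the SBM. Each factor $q_j$ is some $p_{ac}$ or $1-p_{ac}$.

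\emph{Step 1: neighborhoods that are ambiguous in the SBM.} Let $\mathcal F$ consist of the sets with exactly $s_c=(\omega_c+o(1))\ell$ elements in each class $c$. By \eqref{eq:stat}, $\log(L_a^0/L_b^0)=o(\ell)$ on $\mathcal F$. Choose $c$ with $Q_{ac}\ne Q_{bc}$, and adjust $s_c$ by $o(\ell)$ so that $L_a^0/L_b^0\in[1/C_0,C_0]$ for a constant $C_0$. Stirling's formula and \eqref{eq:stat} give
\[
\sum_{\cN\in\mathcal F}L_a^0(\cN)=N^{-D_++o(1)},\qquad L_a^0(\cN)\ge e^{-O(\ell^2)} .
\]

\emph{Step 2: the positions carry no further information.} We claim that $L_a(\cN)/L^0_a(\cN)\to1$ in probability, uniformly over $\cN\in\mathcal F$, and likewise for $b$.

Let $\Omega_j$ be the set of points of class $a$ whose edges to $x_1,\dots,x_j$ agree with $\cN$. Let $\mu_j$ be $\mu$ conditioned on $\Omega_j$. Then $\mu(\Omega_j)=\mu(\Omega_{j-1})q_j(1+\varepsilon_j)$, where
\[
|\varepsilon_j|=\frac1{q_j}\Big|\int h(x,x_j)\dd\mu_{j-1}(x)\Big| .
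\]
Stop when $\sum_j|\varepsilon_j|$ first exceeds $1/2$. Until then, $\mu(\Omega_{j-1})\ge e^{-O(\ell^2)}$. Let $e(y)$ be the sign of $\int h(x,y)\dd\mu_{j-1}(x)$. Strong mixing and the bound $|Te|\le N$ give
\[
\int\Big|\int h(x,y)\dd\mu_{j-1}(x)\Big|\dd\nu(y)=\int Te\dd\mu_{j-1}=o(1).
\]
So the conditional mean of $|\varepsilon_j|$ is $o(1)/(Nq_j)$. Since $\sum_j1/(Nq_j)=O(1)$, the stopped sum has mean $o(1)$. This proves the claim.

\emph{Step 3: many vertices remain ambiguous.} Call a new point \emph{ambiguous} if its class is $a$ or $b$ and its neighborhood in $[n]$ satisfies $L_a/L_b\in[1/(2C_0),2C_0]$. Let $\psi$ be the probability of this, given $x_1,\dots,x_n$. By Steps 1 and 2 and Markov's inequality, $\psi\ge N^{-D_+-o(1)}$ w.h.p.

As $D_+<1$, at least $\lceil\sqrt\ell/\psi\rceil$ vertices follow vertex $n$. Let $J$ be the set of ambiguous vertices among the first $\lceil\sqrt\ell/\psi\rceil$ of them. Its size is binomial with mean $\sqrt\ell+O(1)$, so $|J|\to\infty$ in probability.

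Reveal $J$, all $x_i$ with $i\notin J$, and the neighborhoods in $[n]$ of the vertices in $J$. Given this information, the labels on $J$ are independent. Each takes both values $a$ and $b$ with probability at least some constant $c>0$.

The only edges not determined by this information join $J$ to vertices beyond $n$. By mixing, their expected number is $O(\sqrt\ell\cdot N\ell^{-2}\cdot\ell/N)=o(1)$. Thus $A$ equals a function of the revealed information w.h.p. Any algorithm is therefore exact with probability at most $r!\,\ex(1-c)^{|J|}+o(1)=o(1)$.
\end{proof}

\subsection{Proof of the Corollaries}

For a block RGG put $\K e(x)=\int k(x,y)e(y)\dd\mu(y)$.

\begin{lemma}\label{lem:crit}
Suppose that for every $e:\cX\to[-1,1]$, the function $\K e$ is within $\lambda$ of a class-constant function outside a set of probability $\varsigma\le N^{-20}$. Then $\mu\{|Te|>\gamma_0\}\le\varsigma$ for all such $e$, where $\gamma_0=CN(\lambda+\varsigma)$. The graph is $(\gamma_0+N^{-4})$-mixing.
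\end{lemma}

\begin{proof}
Let $\Pi$ be conditional expectation given the class. Then
\[
T/N=\K-\Pi\K\Pi=(I-\Pi)\K+\Pi\K(I-\Pi).
\]
Since $|\K e|\le1$, the function $(I-\Pi)\K e$ is $O(\lambda+\varsigma)$ outside the exceptional set, and also in $L^1$. On class $a$, with indicator $1_a$, the function $\Pi\K(I-\Pi)e$ equals $\pi_a^{-1}\int e\,(I-\Pi)\K1_a\dd\mu=O(\lambda+\varsigma)$. This proves the first claim.

Next define $\|e\|_*=\inf\{\|e_1\|_\infty+N^5\|e_2\|_{L^2}:e=e_1+e_2\}$. The first claim and the bound $\|Te\|_\infty\le N\|e\|_{L^2}$ give $\|Te\|_*\le(\gamma_0+N^{-4})\|e\|_*$. This bounds every eigenvalue of the compact self-adjoint operator $T$, and hence its norm.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $y$ be uniform on the unit sphere of $\R^d$. Assume $\tau\to0$ and $t=\tau\sqrt d\gtrsim1$. For $z,z'$ in the unit ball, the probability that exactly one of $\langle z,y\rangle$ and $\langle z',y\rangle$ exceeds $\tau$ is $O(t^2\,\pr\{y_1\ge\tau\}\,|z-z'|)$.
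\end{lemma}

\begin{proof}
Let $\psi(u)\propto(1-u^2)_+^{(d-3)/2}$ be the density of $y_1$. Move $z$ at unit speed along the segment to $z'$, and put $u=\tau/|z|\ge\tau$. Probability crosses the boundary at rate
\[
\frac{\psi(u)}{|z|}\,\ex\big[|\langle\dot z,y\rangle|\ \big|\ \langle z,y\rangle=\tau\big]\le\frac{\psi(u)}{|z|}\big(u+(d-1)^{-1/2}\big)\lesssim\frac{u^2\psi(u)}\tau\lesssim\tau\psi(\tau).
\]
The last step holds because $u^2\psi(u)$ decreases for $u^2\ge2/(d-1)$. Finally, $\psi\gtrsim\psi(\tau)$ on $[\tau,\tau+1/(d\tau)]$, so $\tau\psi(\tau)\lesssim t^2\,\pr\{y_1\ge\tau\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uos}]
Put $p=p_{aa}$ and $t=\tau\sqrt d$. By Lemma~\ref{lem:cap}, $\K e$ is $O(t^2p)$-Lipschitz on each sphere. By concentration on the sphere, Lemma~\ref{lem:crit} applies with
\begin{equation}\label{eq:levy}
\lambda=O(t^2pL/\sqrt d),\qquad \varsigma=e^{-L^2},\qquad\text{for any }L\ge\sqrt{20\ell}.
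\end{equation}
Fix classes $a,b$, and choose bases so that $\Lambda=U_b^\top U_a$ is diagonal with entries in $[0,1]$. For uniform $z$ put $R=|\Lambda z|$ and $c_0(R)=\pr_y\{R|y_1|\ge\tau\}$. Then $p_{ab}=\ex c_0(R)$. The variable $1-R^2$ has mean $\kappa_{ab}$ and variance at most $2\kappa_{ab}/d$.

\emph{Part (b).} Here $t^2\sim2\ell$. By \eqref{eq:levy}, the graph is $o(\ell)$-mixing for $d\gg\ell^3$, and strongly mixing for $d\gg\ell^6$. The hazard rate of $y_1$ near $\tau$ is $(1+o(1))d\tau$. Hence, in probability,
\[
\log\frac{c_0(1)}{c_0(R)}=(1+o(1))\frac{t^2}2(1-R^2)\longrightarrow c_{ab}.
\]
Bounded convergence gives $p_{ab}/p\to e^{-c_{ab}}$. Moreover $\kappa_{ab}=\|U_aU_a^\top-U_bU_b^\top\|_F^2/(2d)$, so the $c_{ab}$ are squared Euclidean distances between distinct points. The Gaussian kernel is strictly positive definite, so $Q$ is invertible. Apply Theorem~\ref{thm:many}.

\emph{Part (a).} The derivative of $c_0$ with respect to $R^2$ is $\tau R^{-3}\psi(\tau/R)$. It is bounded, it is bounded below on $[1/2,1]$, and it tends to $t\varphi(t)$ as $R\to1$ and $d\to\infty$. Thus $p-q\asymp\kappa$ and $I\asymp N\kappa^2$. If $\kappa\to0$, then $p-q\sim t\varphi(t)\kappa$ and $I\sim N\kappa^2/c(t)$. By Theorem~\ref{thm:two}, it remains to verify Lemma~\ref{lem:crit} with $\lambda=o(\kappa)$. For $\kappa>1/4$ this is \eqref{eq:levy}, so assume $\kappa\le1/4$.

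Use the notation of Lemma~\ref{lem:sphere}, and expand $1\{R|s|\ge\tau\}=\sum_{j\text{ even}}c_j(R)\sqrt{n_j}\,\mathsf P_j(s)$. Then $\sum_jc_j(R)^2=c_0(R)\le1$. Let $|e|\le1$ have harmonic components $e_j$, and put $\omega=\Lambda z/R$. The Funk--Hecke formula gives
\[
\ex_y\big[1\{|\langle\Lambda z,y\rangle|\ge\tau\}e(y)\big]=\sum_{j\text{ even}}c_j(R)\,n_j^{-1/2}e_j(\omega).
\]
By Markov's inequality, it suffices to show that this is within $o(\kappa)$ of a constant in $L^\ell$.

For $j=0$, note that $\sqrt{1-R^2}$ is a $1$-Lipschitz function of $z$ with mean at most $\sqrt\kappa$. So $c_0(R)$ is within $O(\sqrt{\kappa\ell/d}+\ell/d)$ of a constant in $L^\ell$. Also $\pr\{R<1/2\}\le2e^{-cd}$.

For $j=2$, write $e_2(y)=y^\top Wy$, with $\operatorname{tr}W=0$ and $\|W\|_F\lesssim d$. We have $|c_2(R)|\le\sqrt{c_0(R)}\lesssim R^2$ and
\[
|\operatorname{tr}W\Lambda^2|=|\operatorname{tr}W(I-\Lambda^2)|\le\|W\|_F\sqrt{\kappa d}.
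\]
By Lemma~\ref{lem:sphere}(ii), this term has $L^\ell$ norm $O((\ell+\sqrt{\kappa d})/d)$.

Let $\mathsf L$ map $e$ to the sum over $j\ge4$. The operator $\mathsf L\mathsf L^*$ has kernel $\sum_{j\ge4}c_j(R)c_j(R')\mathsf P_j(\langle\omega,\omega'\rangle)$. By Lemma~\ref{lem:sphere}(i), this is $O(\langle\omega,\omega'\rangle^4+d^{-2})$. The variable $RR'\langle\omega,\omega'\rangle=z^\top\Lambda^2z'$ is sub-Gaussian at scale $d^{-1/2}$, so the kernel has $L^\ell$ norm $O((\ell/d)^2+e^{-cd/\ell})$. By H\"older's inequality, this bounds $\|\mathsf L\|^2_{L^2\to L^\ell}$.

All three contributions are $o(\kappa)$, because $\kappa d\gg\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gm}]
In both parts $t\lesssim\sqrt\ell$ and $m^2\lesssim\sqrt d$. Let $10\sqrt\ell\le L\le cm$, with $c$ small. Outside a set of probability $O(e^{-L^2/4})$, a point with label $\xi$ satisfies
\begin{equation}\label{eq:shell}
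|z_1-m\xi|\le L,\qquad \big||z|-\sqrt{d+m^2}\big|\le L .
\end{equation}
Its neighbors with label $\xi'$ form a half-space in their standard Gaussian coordinate. The normal is $z/|z|$ and the offset is
\[
u=\frac{t\sqrt{d+m^2}-\xi'mz_1}{|z|}=t-\frac\beta t\Big(\xi\xi'+O\Big(\frac Lm\Big)\Big).
\]
On this range $\varphi(u)\asymp t\bar\Phi(t)$. Therefore $p\asymp q\asymp\bar\Phi(t)$ and $p-q\asymp\beta p$. The exceptional set adds only $O(N^{-25})$, which is negligible under either set of hypotheses.

On \eqref{eq:shell}, the offset is $O(m/\sqrt d)$-Lipschitz and the normal is $O(1/\sqrt d)$-Lipschitz. Shifting or rotating a half-space at unit speed moves Gaussian mass at rate at most $\varphi(u)$. So $\K e$ is $O(\beta p/m)$-Lipschitz on \eqref{eq:shell}. Gaussian concentration for a Lipschitz extension gives Lemma~\ref{lem:crit} with $\lambda=O((p-q)L/m)$ and $\varsigma=O(e^{-L^2/4})$.

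Taking $L=10\sqrt\ell$ gives $\gamma\lesssim\Delta\sqrt\ell/m+N^{-4}$. Theorem~\ref{thm:two} now yields (a) and the first half of (b). If $\Delta\asymp\ell$ and $m\gg\ell^2$, taking $L=C\ell$ gives strong mixing. Theorem~\ref{thm:many}(b) then applies, with $D_+=(\sqrt{Q_{11}}-\sqrt{Q_{12}})^2/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sph}]
A cap kernel of density $p$ has eigenvalue $\lambda_j=\ex[1\{y_1\ge\tau\}\mathsf P_j(y_1)]$ on harmonics of degree $j$. The sub-Gaussian tail of $y_1$ gives $\ex[y_1^2\mid y_1\ge\tau]\lesssim\log(2/p)/d$. By Lemma~\ref{lem:sphere}(i),
\[
|\lambda_j|\lesssim p\sqrt{\log(2/p)/d}\quad(j\ge1),\qquad |\lambda_j|\lesssim p\log(2/p)/d\quad(j\ge2).
\]

\emph{Part (a).} The first bound gives $\|T\|\lesssim\ell\sqrt{\ell/d}$. Rotations are symmetries, so admissible functions are constant on classes, and $T$ annihilates them. The graph is thus $o(\ell)$-mixing when $d\gg\ell$. Strong mixing for $d\gg\ell^6$ follows as in \eqref{eq:levy}.

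\emph{Part (b).} Take $f(z)=z$ and write $A-\ex A=\lambda_1d\,FF^\top+H$. Off the diagonal, $h$ is the cap kernel with its harmonics of degrees $0$ and $1$ removed. Rotations act transitively, so we may take
\[
\sigma^2=Np,\qquad \epsilon=1+\lambda_1d,\qquad \gamma\lesssim Np\log(1/p)/d .
\]
The bound $\pr\{y_1\ge u\}\ge c'e^{-C'du^2}$ for $0\le u\le1/2$ gives $\lambda_1\ge p\tau\gtrsim p\sqrt{\log(1/p)/d}$. The hypothesis implies $Np\ge\ell$ and $d\ell/N\le\varepsilon^2$. With $\eta=1$ and $\Delta=N\lambda_1/2$, it follows that $\Theta\lesssim\varepsilon\Delta$.

The standard sample covariance bound gives $\|(d/N)F^\top F-I\|\lesssim\sqrt{d\ell/N}\le\varepsilon$, with probability $1-N^{-6}$. So the top $d$ eigenvalues exceed $\Delta$. By the first bound in \eqref{eq:expansion}, the singular values of $\sqrt{N/d}\,B$ are $1+O(\varepsilon)$. This matrix is therefore within $O(\varepsilon)$ of an orthogonal matrix $O$. The second bound in \eqref{eq:expansion}, together with \eqref{eq:powers}, gives $\|\hat U-FB\|_{2,\infty}\lesssim\varepsilon\sqrt{d/N}$. The claim follows because the rows of $F$ are unit vectors.
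\end{proof}

\section{Conclusion}

The spectral method works on a mixing RGG because each eigenvector entry is, up to a uniformly small error, a vote that uses the true labels of the other vertices. This gives the sharp thresholds of the SBM without independent edges. At logarithmic degree and under strong mixing, these thresholds are optimal.

Three questions remain. Our lower bound needs a larger polylogarithmic dimension than our upper bound, and an algorithm that estimates positions may do better in between. We have not determined the error exponent for $1\ll I\ll\log N$. Finally, graphs whose edges depend on the whole sample, such as that of sparse subspace clustering, lie outside our model.

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}[{\citealp[Theorem~3.4]{Pin}}]\label{lem:bennett}
Let $Z$ be the final value of a Hilbert space valued martingale started at $0$. Suppose that its increments have norm at most $a$, and that their conditional second moments surely sum to at most $v$. Then $\pr\{|Z|\ge u\}\le2\,(ev/(au))^{u/a}$ for all $u>0$.
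\end{lemma}

\begin{lemma}[Matrix Chernoff]\label{lem:chernoff}
Let $z_1,\dots,z_n$ be independent vectors in a separable Hilbert space, with $|z_j|^2\le L$ and $\|\sum_j\ex z_j\otimes z_j\|\le m$, where $m\ge L$. For $u\ge2m$,
\[
\pr\Big\{\Big\|\sum_jz_j\otimes z_j\Big\|>u\Big\}\le2(n+1)(em/u)^{u/L}.
\]
\end{lemma}

\begin{proof}
In finite dimension this is the intrinsic Chernoff bound of \citet[Theorem~7.2.1]{Tro}. Apply it with the matrix obtained from the mean by raising its top eigenvalue to $m$. This matrix has intrinsic dimension at most $(nL+m)/m\le n+1$. Finite-rank projections give the general case.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $n_j$ be the dimension of the space of spherical harmonics of degree $j$ in $\R^d$, $d\ge3$. Let $\mathsf P_j$ be the corresponding Gegenbauer polynomial, with $\mathsf P_j(1)=1$.
\begin{enumerate}[(i)]
\item For $j\ge j_0$ and $|s|\le1$, we have $|\mathsf P_j(s)|\le C(j_0)(|s|+d^{-1/2})^{j_0}$.
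\item For $z$ uniform on the sphere, symmetric $W$ and $\ell\ge2$, we have $\|z^\top Wz-\operatorname{tr}W/d\|_{L^\ell}\le C\ell\|W\|_F/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Laplace's formula states that $\mathsf P_j(s)=\ex(s+\mathrm i\sqrt{1-s^2}\,U)^j$, where $U$ is a coordinate of a uniform unit vector in $\R^{d-1}$. The base has modulus at most $\min(1,|s|+|U|)$, which gives (i).

For (ii) we may take $W$ traceless. Write a standard Gaussian vector as $g=|g|z$, with $|g|$ independent of $z$. Then $\|z^\top Wz\|_{L^\ell}\le\|g^\top Wg\|_{L^\ell}/d$, and Gaussian hypercontractivity finishes the proof.
\end{proof}

\end{document}
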